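\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\I}{\mathds{1}}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\Un}{\operatorname{Un}}

\title{On Dynkin Games with Unordered Payoffs and Two Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

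\begin{abstract}
In a Dynkin game, a payment between two players is determined by who stops first, and when. For finite-horizon games with unordered payoffs, Guo found an exact criterion for all subgames to have pure equilibria. We determine how much of it survives when the players evaluate the payment under two equivalent priors.

Sufficiency survives. If the criterion holds under each prior, then all subgames have pure Nash equilibria (in continuous time, pure $\ep$-equilibria for bounded c\`adl\`ag payoffs). Necessity fails, and we prove lower bounds for every exact replacement. In discrete time, existence of pure equilibria in all subgames is NP-complete on explicitly given finite probability spaces and PSPACE-complete on finite acyclic Markov chains. In continuous time, for step payoffs driven by a finite Markov chain whose transition dates accumulate at the horizon, it is undecidable, and some games have pure equilibria but no computable one. These bounds hold for arbitrarily close priors and for payoffs that are ordered after the first period.
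\end{abstract}

\section{Introduction}

In the stopping game of Dynkin \cite{Dynkin}, a min-player pays a max-player an amount that is fixed as soon as one of them stops. The amount is read from a process $X$ if the max-player acts alone, from $Y$ if the min-player does, and from $Z$ in a tie. The classical theory \cite{LM,Neveu} and its application to game options \cite{Kifer} rest on the ordering $X\le Z\le Y$.

Guo \cite{Guo} removed the ordering. Let $V$ be the value of the ordered game with barriers $X\wedge Z$ and $Y\vee Z$. He proved that all subgames have pure equilibria ($\ep$-equilibria in continuous time) if and only if $X\wedge Y\le V\le X\vee Y$. Further conditions for Markovian games appear in \cite{CL,CLN}. Unlike the ordering, Guo's criterion depends on the probability measure. The two parties to a contract need not agree on that measure, as in the games with heterogeneous beliefs of Ekstr\"om, Glover and Leniec \cite{EGL}, who prove a verification theorem and show that equilibrium payoffs need not be unique. We ask how far Guo's theorems extend to two priors.

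Sections \ref{sec:dcommon} and \ref{sec:ccommon} recall the theory for a common prior. Sections \ref{sec:dtwo} and \ref{sec:ctwo} treat two priors in discrete and continuous time, and lead to Theorems \ref{thm:discrete} and \ref{thm:cont}. We first show that the criterion, imposed under each prior, remains sufficient (for bounded payoffs and $\ep$-equilibria in continuous time). We then drop one of its inequalities, under one prior and in the first period only. Existence becomes NP-complete on explicit finite probability spaces, PSPACE-complete on acyclic Markov chains, and undecidable for a class of finite-state games in continuous time. With a common prior, Guo's criterion solves the first two problems in polynomial time and decides the third. In the hard games, the density between the priors is uniformly as close to $1$ as we wish in discrete time, and their total variation distance is as small as we wish in continuous time.

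The closest lower bounds we know concern equilibria with prescribed or optimal payoffs in more general games. Littman et al.\ \cite{LRTZ} show NP-hardness for two-player trees with chance nodes, and our NP reduction uses their knapsack idea. Ummels and Wojtczak \cite{UW} encode counter machines in equilibrium payoffs to obtain undecidability with ten players. Das et al.\ \cite{Das} need five players for pure strategies, and Brice, Henzinger and Thejaswini \cite{BHT} prove PSPACE-hardness of an approximate version. In those games the players steer the state and have separate payoffs. Here two players can only stop, and there is a single payment between them. We store the counters in the likelihood ratio of the priors. We also borrow self-generating payoff sets from Abreu, Pearce and Stacchetti \cite{APS}, and the use of strict convexity to force summands to coincide from Behrend \cite{Behrend}.

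Randomised strategies are not considered. For these, see Shmaya and Solan \cite{SS} and Laraki and Solan \cite{LS}. The latter also obtain pure $\ep$-equilibria when the payoff for a tie lies between the other two, and our sufficiency proof follows their scheme of combining two zero-sum games.

\section{Discrete-Time Dynkin Games}\label{sec:discrete}

Let $(\F_t)_{t=0,\dots,T}$ be a filtration and let $\P^1,\P^2$ be equivalent probability measures, called \emph{priors}. Let $X,Y,Z$ be adapted and integrable under both priors, with $X_T=Y_T=Z_T$. Put $L=X\wedge Z$, $U=Y\vee Z$ and
\[
R(\tau,\si)=\I_{\{\tau<\si\}}X_\tau+\I_{\{\si<\tau\}}Y_\si+\I_{\{\tau=\si\}}Z_\tau .
\]

\begin{definition}
For $\ep\ge0$, a pair $(\tau^*,\si^*)$ of stopping times with values in $[t,T]$ is an \emph{$\ep$-equilibrium at time $t$} if, for all such stopping times $\tau,\si$,
\begin{align*}
\E^1(R(\tau,\si^*)\,|\,\F_t)&\le\E^1(R(\tau^*,\si^*)\,|\,\F_t)+\ep,\\
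\E^2(R(\tau^*,\si)\,|\,\F_t)&\ge\E^2(R(\tau^*,\si^*)\,|\,\F_t)-\ep .
\end{align*}
It is a \emph{Nash equilibrium} if $\ep=0$. Its \emph{payoff} is the pair $(a,b)$ of conditional expectations of $R(\tau^*,\si^*)$ under $\P^1$ and $\P^2$.
\end{definition}

Thus the max-player wants $a$ to be large and the min-player wants $b$ to be small. We study the following property:
\begin{equation}\tag{NE}\label{NE}
\textit{For every $t$, there is a Nash equilibrium at time $t$.}
\end{equation}

\subsection{Common Prior}\label{sec:dcommon}

Suppose that $\P^1=\P^2=\P$. Define $V_T=Z_T$ and
\begin{equation}\label{eq:V}
V_t=\min\big\{U_t,\max\{L_t,\E(V_{t+1}\,|\,\F_t)\}\big\}.
\end{equation}

\begin{theorem}[{Guo \cite[Theorem 2.16]{Guo}}]\label{thm:guo}
With a common prior, \eqref{NE} holds if and only if
\begin{equation}\tag{G}\label{G}
X_t\wedge Y_t\le V_t\le X_t\vee Y_t\quad\text{for all }t.
\end{equation}
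\end{theorem}

We need the estimates behind this theorem from a random starting time. We carry along a parameter $\ep\ge0$ for use in Section \ref{sec:cont}. For a stopping time $\theta$, set
\begin{equation}\label{eq:hit}
\tau_\theta=\inf\{u\ge\theta:V_u\le L_u+\ep\},\qquad
\si_\theta=\inf\{u\ge\theta:V_u\ge U_u-\ep\}.
\end{equation}
By \eqref{eq:V}, we have $L\le V\le U$, and
\begin{equation}\label{eq:mart}
V\text{ is a submartingale on }[\theta,\tau_\theta]\text{ and a supermartingale on }[\theta,\si_\theta].
\end{equation}

\begin{lemma}\label{lem:guo}
Suppose that \eqref{G} holds.

\noindent(i) If $V_u<X_u$ then $V_u=U_u$. If $V_u>Y_u$ then $V_u=L_u$.

\noindent(ii) For every stopping time $\rho\ge\theta$,
\[
\E(R(\rho,\si_\theta)\,|\,\F_\theta)-\ep\le V_\theta\le\E(R(\tau_\theta,\rho)\,|\,\F_\theta)+\ep .
\]
\end{lemma}

\begin{proof}
By symmetry, it is enough to prove the first half of each part.

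(i) If $V_u<X_u$, then $V_u\ge L_u$ gives $V_u\ge Z_u$, and \eqref{G} gives $V_u\ge Y_u$.

(ii) On $\{\rho<\si_\theta\}$ we have $V_\rho<U_\rho$, so $R(\rho,\si_\theta)=X_\rho\le V_\rho$ by (i). Elsewhere $R(\rho,\si_\theta)\le U_{\si_\theta}\le V_{\si_\theta}+\ep$. Now apply \eqref{eq:mart}.
\end{proof}

\subsection{Two Priors}\label{sec:dtwo}

Write $V^i,\tau^i_\theta,\si^i_\theta$ for the objects above computed under $\P^i$.

\begin{assumption}\label{ass}
Both $V^1$ and $V^2$ satisfy \eqref{G}.
\end{assumption}

\subsubsection{Sufficiency of Assumption \ref{ass}}

If one player stops at once, the beliefs of the other do not matter. This lets us join a saddle point for $\P^1$ to a saddle point for $\P^2$.

\begin{proposition}\label{prop:suff}
Let Assumption \ref{ass} hold. Fix $t$, and put $\theta=\tau^1_t\wedge\si^2_t$ and $\Gamma=\{\theta=\tau^1_t\}$. The pair $(\tau^*,\si^*)$ equal to $(\tau^1_\theta,\si^1_\theta)$ on $\Gamma$ and to $(\tau^2_\theta,\si^2_\theta)$ off $\Gamma$ is a $3\ep$-equilibrium at time $t$. Taking $\ep=0$ gives \eqref{NE}.
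\end{proposition}

\begin{proof}
We have $\Gamma\in\F_\theta$, with $\tau^*=\theta$ on $\Gamma$ and $\si^*=\theta$ off $\Gamma$. Hence $\xi=R(\tau^*,\si^*)$ is $\F_\theta$-measurable. We claim that, for all stopping times $\rho\ge\theta$,
\begin{equation}\label{eq:attheta}
\E^1(R(\rho,\si^*)\,|\,\F_\theta)\le\xi+2\ep,\qquad
\E^2(R(\tau^*,\rho)\,|\,\F_\theta)\ge\xi-2\ep .
\end{equation}
On $\Gamma$, Lemma \ref{lem:guo}(ii) under $\P^1$ gives $|\xi-V^1_\theta|\le\ep$, and then the first inequality. The second holds on $\Gamma$ because $R(\theta,\rho)\ge L_\theta\ge V^1_\theta-\ep$ pointwise. Off $\Gamma$ the roles of the players are exchanged. This proves \eqref{eq:attheta}. Choosing $\rho=\tau^1_\theta$ in its first inequality and using Lemma \ref{lem:guo}(ii), we get $V^1_\theta\le\xi+3\ep$ everywhere.

Next, $X\le V^1$ on $[t,\theta)$. Indeed, $V^2<U$ there, so $X\le V^2$ by Lemma \ref{lem:guo}(i). If $V^1<X$, the same lemma would give $U=V^1<X\le V^2<U$.

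Let $\tau\ge t$ be a stopping time. Since $V^1$ is a $\P^1$-submartingale on $[t,\theta]$, on $\{\tau<\theta\}$ we obtain
\[
R(\tau,\si^*)=X_\tau\le V^1_\tau\le\E^1(\xi\,|\,\F_{\tau\wedge\theta})+3\ep .
\]
On $\{\tau\ge\theta\}$ we use \eqref{eq:attheta} with $\rho=\tau\vee\theta$. Conditioning on $\F_t$ shows that the max-player gains at most $3\ep$ by deviating. The argument for the min-player is symmetric.
\end{proof}

As a consequence, we can say exactly which payoffs work for all beliefs.

\begin{corollary}
Let $\Omega$ be finite. Define, path by path, $v_T=Z_T$ and $v_t=\min\{U_t,\max\{L_t,v_{t+1}\}\}$. Then \eqref{NE} holds for all pairs of priors with full support if and only if $X\wedge Y\le v\le X\vee Y$ on every path.
\end{corollary}

\begin{proof}
Under any prior, backward induction shows that $V_t$ lies between the minimum and the maximum of $v_t$ on each atom of $\F_t$. So the pathwise condition implies Assumption \ref{ass}. Conversely, let a common prior tend to the point mass at $\omega$. Backward induction gives $V_t(\omega)\to v_t(\omega)$, and we pass to the limit in \eqref{G}.
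\end{proof}

\subsubsection{Failure of Necessity}

Our examples are built on Markov chains. We define them for both kinds of time at once.

\begin{definition}\label{def:markov}
A \emph{Markov game} consists of a finite set of states, an initial state, rational-valued functions $X,Y,Z$ of the state, and two rational transition matrices $P^1,P^2$ with the same zero entries. Certain states are \emph{terminal}. They are absorbing, they satisfy $X=Y=Z$, and one of them can be reached from every state. The space $\Omega$ consists of the absorbed paths $(S_m)$ of positive probability, and $\P^i$ is the law of the chain under $P^i$. Throughout \emph{period} $m$, the information is $S_0,\dots,S_m$ and the payoffs are $X(S_m),Y(S_m),Z(S_m)$.

In discrete time, period $m$ is the date $m$. We then require the game to be \emph{acyclic}, meaning that no non-terminal state can be revisited, and $T$ is the largest absorption time. In continuous time, cycles are allowed, $T=1$, and period $m$ is $[t_m,t_{m+1})$ with $t_m=1-2^{-m}$.
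\end{definition}

The results from here to Proposition \ref{prop:program} hold in both cases. Up to a relabelling of dates, a subgame depends only on the current state $s$. Let $\Eq(s)\subseteq\R^2$ be its set of Nash equilibrium payoffs. Then \eqref{NE} says that $\Eq(s)\ne\emptyset$ for every reachable $s$.

Vectors in $\R^2$ are multiplied coordinatewise, and sums of sets are Minkowski sums. For a family $W$ of subsets of $\R^2$ indexed by the states, put
\[
M(s)=\sum_{s':\,P^1(s,s')>0}\big(P^1(s,s'),P^2(s,s')\big)\,W(s').
\]
Fix an integer $K\ge2$ and set $\lambda=(K+1)/(K-1)$. We use five types of state. The table lists them and defines a monotone operator $\Phi$.
\[
\begin{array}{l|l|l}
\text{type of }s&(X,Y,Z)&\Phi W(s)\\\hline
\text{terminal}&(x,x,x),\ x\in\{0,\pm K\}&\{(x,x)\}\\
\text{neutral}&(-2K,2K,0)&M(s)\\
\text{veto}&(0,0,0)&\{0\}\cup\{(a,b)\in M(s):a\ge0\ge b\}\\
\text{option}&(0,2K,0)&\{0\}\cup\{(a,b)\in M(s):a\ge0\}\\
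\text{root}&(0,2K,-K)&\{(a,b)\in M(s):a\ge0\}
\end{array}
\]
Only a root violates $X\le Z\le Y$.

\begin{lemma}\label{lem:self}
Consider a Markov game whose states are of these types.

\noindent(i) We have $\Eq\subseteq\Phi\Eq$. More precisely, an equilibrium at a non-terminal state either stops in the current period with payoff $0$, which is possible only at a veto or an option, or continues with an equilibrium at every successor.

\noindent(ii) Let $W$ be a family of subsets of $[-K,K]^2$ with $W\subseteq\Phi W$. Suppose that, at every option $s$, the set $M(s)$ contains a point with $a\le0$. Then $W\subseteq\Eq$.
\end{lemma}

\begin{proof}
(i) Let $(\tau,\si)$ be an equilibrium at a non-terminal state $s$, with payoff $(a,b)$. Each player could wait until $T$, so $a\ge-K$ and $b\le K$.

Suppose that play stops in the current period. At a veto the payoff is $0$. At the other types $Y=2K$. This excludes $\si<\tau$, and it excludes $\si=\tau$ because the max-player would rather wait. Hence $\tau<\si$ and $a=b=X(s)$. At a neutral state this contradicts $a\ge-K$. At a root the min-player would rather tie. So $s$ is an option and the payoff is $0$.

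Suppose that play continues. Every successor has positive probability under both priors, so every continuation is an equilibrium. Thus $(a,b)\in M(s)$ for $W=\Eq$. Comparison with immediate stopping gives $a\ge X(s)$ and $b\le Y(s)$.

(ii) Fix $z\in W(s)$. We attach labels $(a_m,b_m)\in W(S_m)$ to the histories from $s$, starting with $z$. Call a period \emph{final} if the state is terminal or is a veto with label $0$. Call it \emph{marked} if the state is an option with label $0$. Labelling ends at a final period. At a marked period, choose labels for the successors whose weighted sum in $M(S_m)$ has first coordinate at most $0$. At any other period, choose them with weighted sum $(a_m,b_m)$.

Let $\si$ be the start of the first final period, and $\tau$ the start of the first final or marked period. Up to $\tau$, the sequences $(a_m)$ and $(b_m)$ are bounded martingales under $\P^1$ and $\P^2$ respectively, and both end at $R(\tau,\si)$. So the pair has payoff $z$.

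Up to $\si$, the sequence $(a_m)$ is a bounded $\P^1$-supermartingale. It dominates $X$ before $\si$ and equals $Y=Z$ at $\si$. So no deviation gives the max-player more than $a_0$. Likewise $b_m\le Y$ before $\tau$ and $b_m=X=Z$ at $\tau$, so no deviation costs the min-player less than $b_0$.
\end{proof}

For a rational point $z=(a,b)\in[-1,1]^2$, the \emph{bet} $[z]$ is a neutral state that moves to the terminal states $\pm K$ with probabilities $(1\pm a/K)/2$ under $P^1$ and $(1\pm b/K)/2$ under $P^2$. These probabilities agree within a factor $\lambda$, and $\Eq([z])=\{z\}$. Let $\chi$ be a veto that moves surely to $[(1,-1)]$. Then
\[
\Eq(\chi)=\{0,(1,-1)\}.
\]
When we give only one probability for a transition, it is used by both priors.

\begin{example}
Start at a root that moves with equal probabilities to $\chi$ and to $[(-\frac12,-\frac12)]$. Then $V^1_0=V^2_0=-\frac14<X_0\wedge Y_0$, so \eqref{G} fails under both priors. Yet Lemma \ref{lem:self}(ii) gives an equilibrium at the root with payoff $(\frac14,-\frac34)$, and \eqref{NE} holds.
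\end{example}

\subsubsection{Networks of Equilibrium Sets}

We next show that equilibrium sets solve systems of equations with sums and unions. Put $\kappa=1/102$ and $\bot=(-1,1)$, and write
\[
\Un(A_1,A_2)=\kappa\,(A_1\cup A_2\cup\{\bot\}).
\]

\begin{definition}
A \emph{network} is a finite set of \emph{gates}. Each gate $g$ carries one equation of the form
\[
W(g)=\{z\},\qquad W(g)=\sum_i(p_i,q_i)\,W(g_i),\quad\text{or}\quad W(g)=\Un(W(g_1),W(g_2)).
\]
Here $z\in[-1,1]^2$ is rational, and the finitely many $p_i,q_i$ are positive rationals with $\sum p_i\le\frac12$, $\sum q_i\le\frac12$ and $\lambda^{-1}\le q_i/p_i\le\lambda$. Cycles and repeated inputs are allowed.
\end{definition}

The right-hand sides define a monotone operator $\Psi$ on families of subsets of $[-1,1]^2$. The union $W^*$ of all families with $W\subseteq\Psi W$ is the largest such family, and it satisfies $W^*=\Psi W^*$. Each $W^*(g)$ is nonempty. Indeed, if we assign $\kappa\bot$ to the union gates, the other equations define a contraction on families of single points.

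We turn a network into a Markov game in which every gate is a state.
\begin{itemize}
\item A constant gate is the bet $[z]$.
\item A sum gate is neutral. With probabilities $(p_i,q_i)$ it moves to a new neutral state, which moves surely to $g_i$. Otherwise it moves to the terminal state $0$.
\item A union gate $g$ is neutral and comes with a new veto $\nu$ and new options $o_1,o_2$. Their transitions are
\begin{align*}
o_i&\ \to\ g_i,\ \chi,\ [(-\tfrac15,1)]&&\text{with probabilities }\tfrac1{17},\tfrac6{17},\tfrac{10}{17},\\
\nu&\ \to\ o_1,\ o_2,\ [\tfrac1{17}(-3,-5)]&&\text{with probabilities }\tfrac13,\tfrac13,\tfrac13,\\
g&\ \to\ \nu,\ [\tfrac1{51}\bot]&&\text{with probabilities }\tfrac12,\tfrac12 .
\end{align*}
\end{itemize}
The matrices $P^1,P^2$ differ only at bets and at sum gates with some $p_i\ne q_i$. All their entries agree within a factor $\lambda$. For the move to the terminal state $0$, this holds because the two probabilities are at least $\frac12$ and differ by at most $(\lambda-1)/2$.

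\begin{proposition}\label{prop:network}
In this game every state has an equilibrium, and $\Eq(g)=W^*(g)$ for every gate $g$. If an equilibrium at a union gate has payoff $\kappa z\ne\kappa\bot$, then play continues past exactly one of the options $o_i$, and the continuation payoff at the input $g_i$ is $z$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:self}(i), equilibrium play from a non-terminal state either ends with payment $0$ or passes through a bet. Hence $\Eq(g)\subseteq[-1,1]^2$.

We compute what $\Phi$ produces along a union gate from nonempty sets $A_1,A_2\subseteq[-1,1]^2$ at its inputs. According to whether $\chi$ contributes $0$ or $(1,-1)$, we get
\[
17M(o_i)=\big(A_i+(-2,10)\big)\cup\big(A_i+(4,4)\big).
\]
The first part has $a<0$ and the second has $a>0$. So the set at $o_i$ is $\{0\}\cup\frac1{17}(A_i+(4,4))$, and the extra hypothesis of Lemma \ref{lem:self}(ii) holds there. According to whether none, one or both of the options contribute a nonzero point, we get
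\[
51M(\nu)=\{(-3,-5)\}\cup\big((A_1\cup A_2)+(1,-1)\big)\cup\big(A_1+A_2+(5,3)\big).
\]
The condition $a\ge0\ge b$ keeps exactly the middle part. So the set at $\nu$ is $\{0\}\cup\frac1{51}((A_1\cup A_2)+(1,-1))$, and the set at $g$ is $\Un(A_1,A_2)$. At constant and sum gates, $\Phi$ reproduces the equations directly.

These formulas extend $W^*$ to a family of nonempty sets on all states, to which Lemma \ref{lem:self}(ii) applies. Thus every state has an equilibrium and $W^*\subseteq\Eq$. Lemma \ref{lem:self}(i) and the same computation give $\Eq\subseteq\Psi\Eq$ on the gates, so $\Eq\subseteq W^*$.

For the last assertion, the continuation payoff at $\nu$ is nonzero. It therefore comes from the middle part of $M(\nu)$.
\end{proof}

Call a game \emph{nearly standard} if $\F_0$ is trivial, $X\le Z\le Y$ after the first period, $Z\le X\le Y$ in the first period, and $V^2$ satisfies \eqref{G}. In such a game, the only inequality of Assumption \ref{ass} that can fail is $X\le V^1$ in the first period.

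\begin{lemma}\label{lem:root}
Let $g$ be a gate and let $c,c'\in(0,1]$ be rational. Add a veto $\nu_0$ that moves with equal probabilities to $g$ and $[(0,-c')]$. Start the game at a root that moves with equal probabilities to $\nu_0$ and $[(-c/2,0)]$. This game is nearly standard, and the following are equivalent:

\noindent(i) \eqref{NE} holds;

\noindent(ii) there is a Nash equilibrium at time $0$;

\noindent(iii) some $(a,b)\in W^*(g)$ has $a\ge c$ and $b\le c'$.

\noindent Every Nash equilibrium at time $0$ continues to $g$, with such a continuation payoff.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:self} and the proof of Proposition \ref{prop:network},
\[
\Eq(\nu_0)=\{0\}\cup\{\tfrac12(a,b-c'):(a,b)\in W^*(g),\ a\ge0,\ b\le c'\}.
\]
Equilibria at the root must continue, and they use exactly the points of $\Eq(\nu_0)$ with first coordinate at least $c/2>0$. All other states have equilibria. This proves the equivalences and the last assertion.

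Finally, $V^1=V^2=0$ at $\nu_0$, so $V^1=-c/4$ and $V^2=0$ at the root. In continuous time this computation uses \eqref{eq:v} below.
\end{proof}

\subsubsection{Counter Programs}

Let $\N=\{0,1,\dots\}$. A \emph{box} is a set $B_1\times\dots\times B_d$ in which each factor is $\{0\}$, $\{1\}$, $\{0,1\}$ or $\N$. Let $e_1,\dots,e_d$ be the unit vectors.

\begin{definition}
A \emph{program} on a box $B$ is a finite set of labels $\ell$, each with one of the instructions below. A family of sets $A(\ell)\subseteq B$ is \emph{consistent} if it satisfies the corresponding inclusions.
\[
\begin{array}{l|l}
\mathrm{test}(B'),\ B'\subseteq B\text{ a box}&A(\ell)\subseteq B'\\
\mathrm{add}(e,\ell'),\ e=\pm e_j&A(\ell)\subseteq A(\ell')-e\\
\mathrm{and}(\ell',\ell'')&A(\ell)\subseteq A(\ell')\cap A(\ell'')\\
\mathrm{or}(\ell',\ell'')&A(\ell)\subseteq A(\ell')\cup A(\ell'')
\end{array}
\]
We write $A^*$ for the largest consistent family.
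\end{definition}

Networks have no intersections. We obtain them from averages, by placing the counter values on a strictly convex curve. Let $\pi_1<\dots<\pi_d$ be the first $d$ primes not less than $K$. Set $r_j=1-1/\pi_j$ and $k=6\pi_d$. For $n\in\mathbb Z^d$, put
\[
r(n)=\prod_j r_j^{n_j},\qquad \gamma(n)=\big(r(n)^k,\,r(n)^{k+1}\big).
\]
Then $\gamma(n+n')=\gamma(n)\gamma(n')$. The coordinates of $\gamma(e_j)$ are at most $\exp(-6)<\kappa/2$, and their ratio is $r_j\in[\lambda^{-1},1]$. The map $\gamma$ is injective: if $j$ is the last index with $n_j\ne0$, then $\pi_j$ has exponent $-n_j$ in $r(n)$.

Define the convex function $f$ and the sets $C,D$ by
\[
f(a,b)=(a^+)^{1+1/k}-b,\qquad C=\{f\le0\},\qquad D=\{a\le0\le b\}\subseteq C .
\]
We have $f(\gamma(n)z)=r(n)^{k+1}f(z)$ and $f(\gamma(n))=0$. The tangent to the boundary of $C$ at $\gamma(n)$ meets $C$ only at that point, so $\gamma(n)$ is an extreme point of $C$. The quadrant $D$ contains $0$ and $\bot$, contains no $\gamma(n)$, and is preserved under multiplication by positive vectors.

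\begin{lemma}\label{lem:box}
Let $\beta=(\kappa/2)^d$. For every box $B$, there is a network with $O(d)$ gates and a gate $h_B$ such that
\[
\beta\gamma(B)\subseteq W^*(h_B)\subseteq\beta\gamma(B)\cup D .
\]
If $B$ is finite, the network is acyclic and each path in it meets at most $d$ sum gates at which the priors differ.
\end{lemma}

\begin{proof}
Start from the constant gate $\{\gamma(0)\}$ and treat the coordinates in turn. Given the gate $h$ for the first $j-1$ coordinates, define the next gate $h'$ by
\[
W(h')=\begin{cases}
\frac\kappa2\gamma(ie_j)W(h)&\text{if }B_j=\{i\},\\[2pt]
\Un\big(\frac12W(h),\ \frac12\gamma(e_j)W(h)\big)&\text{if }B_j=\{0,1\},\\[2pt]
\Un\big(\frac12W(h),\ \kappa^{-1}\gamma(e_j)W(h')\big)&\text{if }B_j=\N .
\end{cases}
\]
Each argument of $\Un$ is a sum gate with one term. In all three cases, $W^*(h')$ consists of $\bigcup_{i\in B_j}\frac\kappa2\gamma(ie_j)W^*(h)$ and possibly some points of $D$. In the last case this follows by iterating
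\[
W^*(h')=\tfrac\kappa2W^*(h)\cup\gamma(e_j)W^*(h')\cup\{\kappa\bot\},
\]
since $0$ is the only point that lies in $\gamma(ie_j)[-1,1]^2$ for every $i$.
\end{proof}

Let $\alpha=\beta/4$ and $w=r_1^{k+1}/4$. Given a program on $B$, take the networks of Lemma \ref{lem:box} for $B$ and for all tested boxes. Add one gate $g_\ell$ for each label, with
\[
W(g_\ell)=\begin{cases}
\frac14W(h_{B'})&\text{for test}(B'),\\[2pt]
w\gamma(-e)W(g_{\ell'})+\frac{1-w}4W(h_B)&\text{for add}(e,\ell'),\\[2pt]
\frac w2W(g_{\ell'})+\frac w2W(g_{\ell''})+\frac{1-w}4W(h_B)&\text{for and}(\ell',\ell''),\\[2pt]
\frac w\kappa\Un(W(g_{\ell'}),W(g_{\ell''}))+\frac{1-w}4W(h_B)&\text{for or}(\ell',\ell'').
\end{cases}
\]
The last line uses an auxiliary union gate. The coefficients are admissible, because $w$, $w/\kappa$ and both coordinates of $w\gamma(\pm e_j)$ are at most $\frac14$.

\begin{proposition}\label{prop:program}
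Let $\ell_0$ be a label. Apply Lemma \ref{lem:root} to the gate $g_{\ell_0}$ with $c=c'=\alpha$. The resulting game satisfies \eqref{NE} if and only if $0\in A^*(\ell_0)$. It can be constructed in time polynomial in $K$, $d$ and the size of the program.
\end{proposition}

\begin{proof}
Put $F(\ell)=\alpha^{-1}W^*(g_\ell)$ and $H=\beta^{-1}W^*(h_B)$, so that $\gamma(B)\subseteq H\subseteq\gamma(B)\cup D$. For a test, $\gamma(B')\subseteq F(\ell)\subseteq\gamma(B')\cup D$. For every other label,
\begin{equation}\label{eq:F}
F(\ell)=wG(\ell)+(1-w)H,
\end{equation}
where, for the instructions add, and, or respectively, $G(\ell)$ equals
\[
\gamma(-e)F(\ell'),\qquad\tfrac12F(\ell')+\tfrac12F(\ell''),\qquad F(\ell')\cup F(\ell'')\cup\{\bot/\alpha\}.
\]

We first show that $F(\ell)\subseteq C$. Let $\mu$ be the supremum of $f^+$ over all the sets $F(\ell)$. It is finite because these sets are bounded. We have $f\le0$ on $H$ and at tests, while $f\le r_1^{-(k+1)}\mu$ on each $G(\ell)$. By \eqref{eq:F} and convexity, $\mu\le\mu/4$. Hence $\mu=0$, and all $F(\ell)$ and $G(\ell)$ lie in $C$.

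Next we prove that, for $n\in\mathbb Z^d$,
\begin{equation}\label{eq:exact}
\gamma(n)\in F(\ell)\iff n\in A^*(\ell).
\end{equation}
Let $A(\ell)=\{n:\gamma(n)\in F(\ell)\}$ and take $n\in A(\ell)$. At a test, $n\in B'$. At any other label, extremality forces both points in a decomposition \eqref{eq:F} of $\gamma(n)$ to equal $\gamma(n)$. Thus $n\in B$ and $\gamma(n)\in G(\ell)$. For add, this gives $n+e\in A(\ell')$. For and, a second use of extremality gives $n\in A(\ell')\cap A(\ell'')$. For or, it gives $n\in A(\ell')\cup A(\ell'')$. So $A$ is consistent, and $A\subseteq A^*$.

Conversely, assign $\alpha\gamma(A^*(\ell))$ to each $g_\ell$, keep $W^*$ on the box networks, and define the sets at the auxiliary union gates by their equations. Since $A^*$ is consistent and $\gamma(n)=w\gamma(n)+(1-w)\gamma(n)$, this family satisfies $W\subseteq\Psi W$. It is therefore contained in $W^*$, which proves \eqref{eq:exact}.

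The only point of $C$ with $a\ge1\ge b$ is $\gamma(0)=(1,1)$. Lemma \ref{lem:root} and \eqref{eq:exact} now give the stated equivalence. Finally, $\pi_d$ and $k$ are polynomial in $K$ and $d$, so all the rational numbers used have polynomial length.
\end{proof}

We can now state the main result for discrete time. An \emph{explicit game} is given by listing a finite set $\Omega$, the filtration, rational payoffs and two rational priors with full support. With a common prior, \eqref{eq:V} and Theorem \ref{thm:guo} decide \eqref{NE} in polynomial time, both for explicit games and for acyclic Markov games.

\begin{theorem}\label{thm:discrete}
Consider discrete-time Dynkin games with a finite horizon and two equivalent priors.

\noindent(i) Assumption \ref{ass} implies \eqref{NE}.

\noindent(ii) Deciding \eqref{NE} is NP-complete for explicit games and PSPACE-complete for acyclic Markov games.

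\noindent(iii) For every fixed $\eta>0$, both problems remain hard for nearly standard games with
\[
(1+\eta)^{-1}\le\frac{d\P^2}{d\P^1}\le1+\eta .
\]
For explicit games this holds already with $T=9$.
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{prop:suff}. We prove (ii) and (iii) together, using the NP-completeness of \textsc{Subset Sum} and the PSPACE-completeness of quantified Boolean formulas \cite{GJ}.

\emph{NP-hardness.} Take positive integers $x_1,\dots,x_q$ with sum $\Sigma$, and a target $0<x\le\Sigma$. Let $h$ be the union gate with constant inputs $0$ and $(1,1)$, and let $W(g)=\sum_i\frac{x_i}{2\Sigma}W(h)$. Every $(a,b)\in W^*(g)$ has $a\le b$, with equality exactly when no summand uses $\kappa\bot$. Apply Lemma \ref{lem:root} with $c=c'=\kappa x/(2\Sigma)$. Then \eqref{NE} holds if and only if some subset of the $x_i$ sums to $x$. The game has $O(q)$ paths, the longest of length $9$, so it can be listed explicitly. The priors differ only at bets, and a path meets at most one bet. It suffices to choose $K$ with $\lambda\le1+\eta$.

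\emph{PSPACE-hardness.} Take a formula $Q_1n_1\cdots Q_dn_d\,\varphi$ with $\varphi$ in conjunctive normal form, and let $B=\{0,1\}^d$. For $j\le d$, give $\ell_j$ the instruction $\mathrm{or}(\ell_{j+1},\ell_j')$ if $Q_j=\exists$, and $\mathrm{and}(\ell_{j+1},\ell_j')$ if $Q_j=\forall$. Give $\ell_j'$ the instruction $\mathrm{add}(e_j,\ell_{j+1})$. From $\ell_{d+1}$, evaluate $\varphi$ with and, or, and one test for each literal. Then $0\in A^*(\ell_1)$ if and only if the formula is true.

The game of Proposition \ref{prop:program} is acyclic. Along any path, the priors differ at no more than $d$ add gates, $d$ gates of a box network, and one bet. So the density lies between $\lambda^{-(2d+1)}$ and $\lambda^{2d+1}$. The required bounds hold for some $K=O(d)$.

\emph{Membership in NP.} Guess a pair of stopping times for each $t$. Checking a pair amounts to solving two optimal stopping problems by backward induction.

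\emph{Membership in PSPACE.} In an arbitrary acyclic Markov game, let $\overline u(s)=\min_\si\max_\tau\E^1R$ and $\underline u(s)=\max_\tau\min_\si\E^2R$ for the game started at $s$. Both equal $Z$ at terminal states. Elsewhere, separating immediate stopping from continuation gives
\[
\overline u=\min\{U,\max\{X,P^1\overline u\}\},\qquad
\underline u=\max\{L,\min\{Y,P^2\underline u\}\}.
\]
According to who stops at once, $(a,b)\in\Eq(s)$ at a non-terminal state if and only if one of the following holds at $s$:
\begin{itemize}
\item $a=b=Z$ and $Y\le Z\le X$;
\item $a=b=X$ and $P^1\overline u\le X\le Z$;
\item $a=b=Y$ and $Z\le Y\le P^2\underline u$;
\item $a\ge X$, $b\le Y$ and $(a,b)\in M(s)$ for $W=\Eq$.
\end{itemize}
The expected payoffs of all pure pairs are bounded by the largest absolute payoff and have a common denominator of polynomial length. We can thus test the last condition by enumerating candidate payoffs for the successors and recursing. The depth is at most the number of states, so polynomial space suffices.
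\end{proof}

\begin{remark}
Unless $\mathrm P=\mathrm{NP}$, no condition that can be checked in polynomial time characterises \eqref{NE} for two priors. This rules out any criterion built from polynomially many recursions like \eqref{eq:V}. The reductions use exponentially small payoff differences, so they say nothing about $\ep$-equilibria for a fixed $\ep$.
\end{remark}

\section{Continuous-Time Dynkin Games}\label{sec:cont}

Now let $t\in[0,T]$, let the filtration satisfy the usual conditions, and let $X,Y,Z$ be bounded, adapted and c\`adl\`ag with $X_T=Y_T=Z_T$. The continuous-time Markov games of Definition \ref{def:markov} are of this kind, and each of their paths has finitely many jumps. Besides \eqref{NE}, we consider a weaker property:
\begin{equation}\tag{AE}\label{AE}
\textit{For every $t$ and every $\ep>0$, there is an $\ep$-equilibrium at time $t$.}
\end{equation}

\subsection{Common Prior}\label{sec:ccommon}

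Let $V$ be the value process of the ordered game with payoffs $(L,U,Z)$. It can be chosen right-continuous, it satisfies $L\le V\le U$, and \eqref{eq:mart} holds for every stopping time $\theta$ and every $\ep>0$. See Lepeltier and Maingueneau \cite{LM}, and also \cite[Section 3.1]{Guo}.

\begin{theorem}[{Guo \cite[Theorem 3.15]{Guo}}]\label{thm:guoc}
With a common prior, \eqref{AE} is equivalent to \eqref{G}. Property \eqref{NE} holds if and only if \eqref{G} holds and the ordered game $(L,U,Z)$ has a Nash equilibrium at every time.
\end{theorem}

For a Markov game with transition matrix $P$, consider the equation
\begin{equation}\label{eq:v}
v=\min\{U,\max\{L,Pv\}\}.
\end{equation}
Monotone iteration from $L$ gives a solution. For any solution, $v(S_m)$ is a submartingale until $v=L$ and a supermartingale until $v=U$. Stopping at the start of the first period with $v=L$, respectively $v=U$, is therefore a saddle point of the ordered game, and the same holds in every subgame. Hence the solution is unique, and $V_t=v(S_m)$ during period $m$. It can be found by examining finitely many rational linear systems. By Theorem \ref{thm:guoc}, both \eqref{NE} and \eqref{AE} are decidable for Markov games with a common prior.

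\subsection{Two Priors}\label{sec:ctwo}

We first show that approximate equilibria give nothing new in Markov games.

\begin{lemma}\label{lem:compact}
If a continuous-time Markov game has an $\ep$-equilibrium at time $0$ for every $\ep>0$, then it has a Nash equilibrium at time $0$.
\end{lemma}

\begin{proof}
In each period fix three dates: its start and two interior points. Let $(\tau,\si)$ be an $\ep$-equilibrium. On a given history $(S_0,\dots,S_m)$, the pair uses at most two dates of period $m$. Choose an increasing bijection of that period which sends them to fixed dates. Together these maps induce a bijection of the set of stopping times that preserves $R$. So we may assume that the pair uses only the fixed dates and $T$.

There are then finitely many possibilities for $(\tau\wedge t_m,\si\wedge t_m)$, for each $m$. Let $\ep\to0$ along a sequence. A diagonal argument gives a subsequence and a pair $(\tau^*,\si^*)$ with which, for each $m$, the subsequence eventually agrees after truncation at $t_m$. Two stopping times with the same truncation give the same payment against any opponent whenever $S_m$ is terminal. The probability of this event tends to $1$ under both priors, and $R$ is bounded. Hence the equilibrium inequalities pass to the limit.
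\end{proof}

The \emph{play} of a pair $(\tau,\si)$ is the set of histories $(S_0,\dots,S_m)$ on which $\tau\wedge\si\ge t_m$. It is a computable set whenever there are algorithms that decide, from the history, whether each player stops in the current period. This brings us to the main result for continuous time.

\begin{theorem}\label{thm:cont}
Consider continuous-time Dynkin games with a finite horizon, bounded c\`adl\`ag payoffs and two equivalent priors. For $\eta>0$, let $\mathcal C_\eta$ be the class of nearly standard Markov games whose transition probabilities agree within a factor $1+\eta$ and whose priors are within $\eta$ in total variation.

\noindent(i) Assumption \ref{ass} implies \eqref{AE}.

\noindent(ii) For every $\eta>0$, both \eqref{NE} and \eqref{AE} are undecidable in $\mathcal C_\eta$.

\noindent(iii) For every $\eta>0$, some game in $\mathcal C_\eta$ satisfies \eqref{NE}, although none of its Nash equilibria at time $0$ has a computable play.
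\end{theorem}

\begin{proof}
(i) By right-continuity, \eqref{G} holds at all times outside a single null set, and the infima in \eqref{eq:hit} are attained. Since \eqref{eq:mart} holds for $\ep>0$, the proofs of Lemma \ref{lem:guo} and Proposition \ref{prop:suff} apply unchanged for every $\ep>0$.

(ii) Choose $K$ with $3(\lambda-1)\le\eta$. We check that the games of Proposition \ref{prop:program} belong to $\mathcal C_\eta$. From any gate, the chain goes on to visit a gate with probability at most $\frac12$. So it visits at most two gates on average, and it meets at most one bet. At these states the two transition laws differ by at most $\lambda-1$ in total variation, and elsewhere they agree. Coupling the chains step by step bounds the distance between the priors by $3(\lambda-1)$.

Now translate a counter machine into a program on $B=\N^d$. An increment is an add instruction. The instruction ``if $n_j=0$ go to $\ell'$, otherwise decrease $n_j$ and go to $\ell''$'' becomes, with auxiliary labels,
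\[
\mathrm{or}\big(\mathrm{and}(\mathrm{test}(\{n_j=0\}),\ell'),\ \mathrm{add}(-e_j,\ell'')\big).
\]
A nondeterministic choice is an or instruction. A halting label $\ell$ receives $\mathrm{add}(-e_1,\ell)$, which forces $A^*(\ell)=\emptyset$.

The configurations from which an infinite run exists extend to a consistent family. Conversely, in a consistent family every machine configuration has a successor in the family. Hence $0\in A^*(\ell_0)$ at the initial label if and only if the machine has an infinite run from zero counters. This is undecidable already for deterministic machines \cite{Minsky}. Proposition \ref{prop:program} gives the claim for \eqref{NE}. By Lemmas \ref{lem:root} and \ref{lem:compact}, \eqref{AE} is equivalent to \eqref{NE} in these games.

(iii) There is a computable binary tree that has infinite branches but no computable one \cite{Kleene}. Take a counter machine that repeatedly chooses a bit, appends it to a stored word, and halts if the word leaves the tree. It has infinite runs, none of which is computable. The associated game satisfies \eqref{NE}. Fix a Nash equilibrium at time $0$, with play $\mathcal H$. We compute an infinite run from $\mathcal H$.

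Say that a history in $\mathcal H$ \emph{represents} $(\ell,n)$ if it ends at $g_\ell$ and its continuation payoff is $\alpha\gamma(n)$. In that case $n\in A^*(\ell)$ by \eqref{eq:exact}. By Lemma \ref{lem:root}, the history that leads from the root through $\nu_0$ to $g_{\ell_0}$ represents $(\ell_0,0)$.

Suppose that a history represents $(\ell,n)$ and that $\ell$ is not a test. By Lemma \ref{lem:self}(i), the continuation payoffs at the inputs of $g_\ell$ give a decomposition \eqref{eq:F} of $\gamma(n)$. Extremality applies to it as in the proof of \eqref{eq:exact}. For $\mathrm{add}(e,\ell')$, the extension of the history to $g_{\ell'}$ represents $(\ell',n+e)$. For $\mathrm{and}(\ell',\ell'')$, the two extensions represent $(\ell',n)$ and $(\ell'',n)$, and we follow the one that is not a test. For $\mathrm{or}(\ell',\ell'')$, the continuation payoff at the auxiliary union gate is $\kappa\alpha\gamma(n)\ne\kappa\bot$. By Proposition \ref{prop:network}, exactly one of the two extensions to its inputs lies in $\mathcal H$, and that one represents $(\ell',n)$ or $(\ell'',n)$. We find it by consulting $\mathcal H$.

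This procedure stays within $A^*$, so it makes only legal moves and never halts. It thus produces an infinite run, and $\mathcal H$ is not computable.
\end{proof}

\begin{remark}
The games in (ii) and (iii) have jumps of both signs, and the number of jumps is finite but unbounded. We make no claim for continuous payoffs. Nor do we claim, in continuous time, the uniform bound on the density that holds in Theorem \ref{thm:discrete}(iii).
\end{remark}

\end{document}
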